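# The Price of Caution: Tight Convergence Rates for Masked Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious optimizers, such as Cautious Adam, zero out every coordinate of a momentum step whose sign disagrees with the current gradient. Whether they can be tuned to converge at a fixed batch size, and how fast, has been open. We settle this for cautious momentum and Cautious Adam. We write the masked direction as a multiple of the stochastic gradient plus an accelerating term, and treat consistent and inconsistent coordinates separately. For smoothness $L$, initial gap $\Delta$ and noise level $\sigma$, reaching gradient norm $\epsilon$ takes $\Theta(L\Delta\sigma^6/\epsilon^8)$ steps, compared with $\Theta(L\Delta\sigma^2/\epsilon^4)$ without the mask. The lower bound holds for every positive learning-rate schedule and every momentum parameter $\beta\ge 8/9$. Adding a constant multiple of the gradient before masking restores the optimal rate. We also show that, even with exact gradients, the mask can drive Nesterov's method exponentially far from the minimizer of a strongly convex function.

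## 1 Introduction

**Momentum and Cautious Optimizers.** A momentum method averages stochastic gradients $g_t$ into a vector $m_t$ and moves along $-m_t$. Like SGD [GL13], it finds an $\epsilon$-stationary point of a smooth function in $O(\epsilon^{-4})$ steps [GXY+21], which is optimal [ACD+23].

Liang, Chen, Liu and Liu [LCLL24] proposed a one-line modification that improves language-model training:
$$x_{t+1}=x_t-\eta_t\,\mathrm{mask}(m_t,g_t),\qquad \mathrm{mask}(u,g)_i:=u_i\,\mathbf 1[u_ig_i>0].$$
They showed that this *cautious* mask preserves the Lyapunov function of the base method in continuous time. Under noise, however, the mask depends on the sample and biases the step. Chang and Yuan [CY26] gave an instance on which Cautious Adam fails, and argued that rejected coordinates must keep a nonzero step. This leaves the following question:

> *Can cautious optimizers reach any accuracy at a fixed batch size, and what does the mask do to the convergence rate?*

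**A Framework Based on Consistency.** Our starting point is an idea of Deng, Song and Yang [DSY24], whose paper predates cautious optimizers. They express an update as the stochastic gradient plus an accelerating term, and split the analysis by whether the two are aligned. We apply this to each coordinate of $\mathrm{mask}(\nu g_t+m_t,g_t)$, where $\nu=0$ is the cautious method above. The complexity turns out to be $\Theta(L\Delta/(\sigma^2\rho^2))$, where
$$\rho:=\frac{\epsilon^2}{\sigma^2}\Big(\nu+\frac{\epsilon^2}{\sigma^2}\Big).\tag{1}$$

**The Price of Caution.** Our results are as follows.

| Setting | Result |
|---|---|
| Cautious momentum, best tuning | $\Theta(L\Delta\sigma^6/\epsilon^8)$ steps |
| Cautious momentum, fixed $\beta$ | gradient norm stalls at $\Theta(\sigma(1-\beta)^{1/4})$ |
| Constant $\nu>0$, or median-zero noise | $O(\epsilon^{-4})$ steps |
| Cautious Nesterov, exact gradients | error can grow exponentially |

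## 2 Related Work

**Sign Tests on Momentum.** Gradient restart [OC15] resets the momentum when it opposes the gradient, and [MPV23] analyzes a coordinatewise version on separable functions. Reject Accelerating [DSY24] falls back to the stochastic gradient. MGUP [CY26] and Magma [JXK+26] attenuate misaligned updates. For the hard mask of [LCLL24], we know of no earlier guarantee of arbitrary accuracy at a fixed batch size, and no lower bound beyond the general one of [ACD+23].

We borrow the decomposition and the case split of [DSY24], but none of its theorems. Conditioning on the outcome of a sign test biases the sample, so we prove the inequalities for both cases before taking expectations.

**Stochastic Optimization.** Our treatment of the momentum error follows [CM20]. Probabilities of correct signs appear in analyses of signSGD [BWAA18, SR21]. The unmasked direction $\nu g_t+m_t$ is quasi-hyperbolic momentum [MY19].

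Rare large gradients were used against Adam in [RKK18] and against Cautious Adam in [CY26]. Fitting a function to a planned trajectory is a technique of [CGT10, DS20] and, in the convex case, of [THG17, GTD23].

## 3 Problem Definition

We minimize $f:\mathbb R^d\to\mathbb R$ from a point $x_1$ with $f(x_1)-\inf f\le\Delta$. The function is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. We write $\nabla_t:=\nabla f(x_t)$.

**Definition 3.1 (Noise).** Given the past, $g_t$ has mean $\nabla_t$ and $\mathbb E\|g_t-\nabla_t\|^2\le\sigma^2$.

One example is uniform sampling from a finite sum $f=\frac1M\sum_\xi f_\xi$ with *$\sigma$-bounded gradients*, that is, $\|\nabla f_\xi\|\le\sigma$ everywhere.

**Definition 3.2 (Cautious momentum).** Fix $\beta\in(0,1)$, $\nu\in[0,1]$ and learning rates $\eta_t>0$. The method is
$$m_t=\sum_{s=1}^t w_{t,s}\,g_s,\qquad w_{t,s}:=\frac{(1-\beta)\beta^{t-s}}{1-\beta^t},$$
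$$x_{t+1}=x_t-\eta_tD_t\,\mathrm{mask}(\nu g_t+m_t,\ g_t).$$
The *scaling* $D_t$ is a nonnegative diagonal matrix determined by $g_1,\dots,g_t$.

For $\nu=0$, omitting the bias correction $1-\beta^t$ only changes the schedule $\eta_t$.

**Definition 3.3 (Scalings).** A scaling is

- *$K$-bounded* if its diagonal entries lie in $[1/K,1]$;
- *predictable* if $D_t$ does not depend on $g_t$;
- *$K$-regular* if it commutes with coordinate permutations and, for some $\tau>0$, its diagonal entries lie in $[1/K,1]$ whenever $d\ge3$, $\max_{s\le t}\|g_s\|_\infty\le\tau$, and at least half of the coordinates pass the mask at step $t$.

The scaling $D_t=I$ has all three properties with $K=1$.

Cautious Adam without weight decay has $\nu=0$ and $D_t=\mathrm{diag}(\epsilon_A/(\epsilon_A+\sqrt{\hat s_t}))$. Here $\hat s_t$ is Adam's bias-corrected second moment and $\epsilon_A>0$ is its stabilizer. This scaling is $(1+\sigma/\epsilon_A)$-bounded under $\sigma$-bounded gradients, and $3$-regular with $\tau=\epsilon_A/8$.

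The version in [LCLL24] also multiplies the step by $d/(1+\text{number of passing coordinates})$. After a factor $2$ is absorbed into $\eta_t$, it remains $3$-regular, since $\frac38\cdot\frac89=\frac13$.

## 4 A Convergence Analysis Framework for Masked Updates

**Definition 4.1 (Accelerating term).** We define $v_t:=\mathrm{mask}(\nu g_t+m_t,g_t)-\nu g_t$.

**Consistency between $g_t$ and $m_t$.** Coordinate $i$ is *consistent* if $m_{t,i}g_{t,i}>0$. On such a coordinate $v_{t,i}=m_{t,i}$. On any other, $v_{t,i}$ lies between $0$ and $m_{t,i}$ (Lemma B.1). We measure progress by the part of the true gradient whose sign the sample gets right.

**Definition 4.2.** We define
$$Q_t:=\sum_{i=1}^d\nabla_{t,i}^2\,\mathbf 1[\nabla_{t,i}\,g_{t,i}>0],\qquad e_t:=m_t-\nabla_t.$$

### 4.1 In the Case of $m_{t,i}g_{t,i}>0$

**Lemma 4.3 (Informal version of Lemma B.2).** *A consistent coordinate contributes at least $\nabla_{t,i}^2/(2K)-e_{t,i}^2/2$ to $\langle\nabla_t,D_tv_t\rangle$.*

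### 4.2 In the Case of $m_{t,i}g_{t,i}\le0$

**Lemma 4.4 (Informal version of Lemma B.3).** *An inconsistent coordinate contributes at least $\frac12\nabla_{t,i}^2\mathbf 1[\nabla_{t,i}g_{t,i}>0]-e_{t,i}^2/2$.*

The reason is that a correctly signed sample is rejected only when the momentum error is at least as large as the gradient.

### 4.3 Main Results

**Theorem 4.5 (Informal version of Corollary B.6).** *With $1-\beta\asymp\rho$ and $\eta\asymp\rho/L$, cautious momentum reaches $\frac1T\sum_t\mathbb E\|\nabla_t\|^2\le\epsilon^2$ within*
$$T=O\Big(\frac{L\Delta}{\sigma^2\rho^2}+\frac1\rho\log\frac4\rho\Big)\ \text{ steps.}$$

**Theorem 4.6 (Informal version of Theorem C.4).** *Let $\nu$ and $\epsilon$ be small. For every $K$-regular scaling, every $\beta\ge1-\frac1{3K}$ and every schedule, there is a finite sum with $\sigma$-bounded gradients on which $\|\nabla_t\|\ge2\epsilon$ for the first $\Omega(L\Delta/(\sigma^2\rho^2))$ steps, with probability one.*

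For $\nu=0$ the two bounds match at $L\Delta\sigma^6/\epsilon^8$. Some lower limit on $\beta$ is needed, because $\beta=0$ gives SGD.

For $\nu=0$ and $\sigma=1$, the exponent $8$ has three sources.

1. The correct sign may appear with probability only $\epsilon^2$, so a step gains only $\eta_t\epsilon^4$.
2. If the momentum remembers fewer than about $\epsilon^{-4}$ samples, bias in other coordinates cancels this gain.
3. If it remembers more, stale momentum can carry the iterate uphill. This limits the net gain to $O(\epsilon^4/L)$ per window of $\epsilon^{-4}$ steps.

## 5 Applications of Our Analysis

### 5.1 Restoring the Optimal Rate

For $\nu=1$, the step $\mathrm{mask}(g_t+m_t,g_t)$ still never opposes the current gradient. Yet Theorem 4.5 now has leading term $L\Delta\sigma^2/\epsilon^4$. Under Definition 3.1, every algorithm needs this order of samples for small $\epsilon$ [ACD+23]. Our upper bound also covers $g_t+\mathrm{mask}(m_t,g_t)$, a coordinatewise form of Reject Accelerating.

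The same rate holds for $\nu=0$ if each coordinate of the noise has median zero (Corollary B.6). The slowdown therefore requires skewed noise.

### 5.2 A Fixed Momentum Parameter

Let $\nu=0$ and fix $\beta\ge1-\frac1{3K}$. Corollary B.6 and Theorem C.4 show that the worst-case attainable gradient norm is $\Theta_K(\sigma(1-\beta)^{1/4})$, provided $L\Delta\gtrsim\sigma^2$. No schedule removes this floor. It already occurs for a convex function on $\mathbb R^2$ with additive noise (Proposition C.5).

### 5.3 Cautious Nesterov with Exact Gradients

A rejected coordinate stops moving but keeps its momentum. This causes harm even without noise.

**Theorem 5.1 (Informal version of Theorem D.1).** *Run Nesterov's method with its textbook parameters and the cautious mask. For every sufficiently large condition number and every $T$, there is a smooth strongly convex function on which $\|x_T-x^*\|/\|x_1-x^*\|$ is exponentially large in $T$. Shrinking the step by a constant factor does not prevent this.*

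## 6 Discussion

### 6.1 Limitations

**Worst-Case Instances.** We report no experiments, and our results do not contradict the observed gains of cautious optimizers. The instance of Theorem 4.6 has dimension exponential in $T$. Its average is $L$-smooth, but its summands need not be.

**Scope.** We assume a constant $\beta$ and no weight decay, and we do not cover sign-based methods such as Lion. The upper bound needs a bounded scaling, which must be predictable when $\nu>0$.

### 6.2 Future Works

It remains to determine the best rate of cautious momentum with exact gradients on strongly convex functions, when the step may shrink with the condition number.

## 7 Conclusion

The cautious mask is compatible with convergence at a fixed batch size, but it raises the complexity of momentum from $\epsilon^{-4}$ to $\epsilon^{-8}$. The loss disappears when the update keeps a constant share of the stochastic gradient, so that the mask acts only on the accelerating term.

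# Appendix

**Roadmap.** Appendix A collects notation and facts. Appendix B proves the upper bounds. Appendix C proves the stochastic lower bounds. Appendix D treats Nesterov's method.

## A Preliminary

### A.1 Notations

Norms are Euclidean unless marked, $[T]:=\{1,\dots,T\}$, and $z_\pm:=\max\{\pm z,0\}$. We set $a:=1-\beta$, $a_t:=w_{t,t}$ and $W_{t,r}:=\sum_{1\le s\le r}w_{t,s}$.

### A.2 Facts

**Fact A.1.** *If $f$ is $L$-smooth, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.*

**Fact A.2.** *The weights $w_{t,s}$ sum to one over $s$, are at most $a_t$, and are nonincreasing in $t$. The sequence $a_t$ is nonincreasing, and*
$$\max\{a,1/t\}\le a_t\le a+1/t,\qquad W_{t,r}\le(1-a_t)^{t-r}\le\beta^{t-r}.$$

*Proof.* The upper bound on $a_t$ follows from $\beta^t\le1/(1+at)$. For $1\le r\le t$, telescoping gives $W_{t,r}=\prod_{s=r+1}^t(1-a_s)$. The rest is immediate from the definition. ∎

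**Fact A.3 ([THG17]).** *Finitely many triples $(x_t,g_t,f_t)$ are the points, gradients and values of an $\ell$-smooth convex function if and only if, for all $t,t'$,*
$$S(t,t'):=f_{t'}-f_t+\langle g_t,x_t-x_{t'}\rangle-\frac1{2\ell}\|g_t-g_{t'}\|^2\ge0.$$

## B Convergence Analysis of Masked Updates

### B.1 Definitions

In this appendix $\eta_t=\eta\le a/(6L)$. The scaling is $K$-bounded, and it is predictable if $\nu>0$. We write $x_{t+1}=x_t-\eta(y_t+\zeta_t)$, where
$$y_t:=D_t(\nu\nabla_t+v_t),\qquad\zeta_t:=\nu D_t(g_t-\nabla_t).$$
The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le\sigma^2$. The following lemma is the only property of $v_t$ that we use.

**Lemma B.1.** *We have $v_{t,i}=\chi_{t,i}m_{t,i}$ with $\chi_{t,i}\in[0,1]$, and $\chi_{t,i}=1$ on consistent coordinates.*

*Proof.* We drop the indices. If $(\nu g+m)g>0$, which includes the case $mg>0$, then $v=m$. Otherwise $v=-\nu g$. If $\nu g=0$, take $\chi=0$. If not, then $-mg\ge\nu g^2>0$, so $\chi=\nu g^2/(-mg)\in(0,1]$. ∎

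### B.2 In the Case of $m_{t,i}g_{t,i}>0$

**Lemma B.2 (Formal version of Lemma 4.3).** *For real $z,m$ and $r\in[1/K,1]$,*
$$2rzm\ge z^2/K+(rm)^2-(m-z)^2.$$

*Proof.* Use $2rzm=rz^2+rm^2-r(m-z)^2$ and $1/K\le r\le1$. ∎

### B.3 In the Case of $m_{t,i}g_{t,i}\le0$

**Lemma B.3 (Formal version of Lemma 4.4).** *For real $z,m,g$ with $mg\le0$, and $r\in[0,1]$,*
$$2rzm\ge z^2\mathbf 1[zg>0]+(rm)^2-(m-z)^2.$$

*Proof.* We have
$$2rzm=\big[rz^2+(1-r)(m-z)^2\big]+rm^2-(m-z)^2.$$
The bracket is nonnegative. If $zg>0$, then $zm\le0$, so $(m-z)^2\ge z^2$ and the bracket is at least $z^2$. ∎

### B.4 Main Results

**Lemma B.4.** *With sums over $t\in[T]$,*
$$\sum_t\mathbb E\|e_t\|^2\le3\sigma^2\sum_ta_t+\frac1{12}\sum_t\mathbb E\|y_t\|^2+\frac{aT\sigma^2}{12}.$$

*Proof.* Write $e_t=\sum_sw_{t,s}(g_s-\nabla_s)+\sum_sw_{t,s}(\nabla_s-\nabla_t)$. Smoothness gives $\|e_t\|\le A_t+L\eta A'_t+L\eta A''_t$, where
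$$A_t:=\Big\|\sum_sw_{t,s}(g_s-\nabla_s)\Big\|,\quad A'_t:=\sum_{r<t}W_{t,r}\|y_r\|,\quad A''_t:=\sum_sw_{t,s}\Big\|\sum_{r=s}^{t-1}\zeta_r\Big\|.$$
We bound the three terms using Fact A.2.

- Orthogonality of martingale differences gives $\mathbb EA_t^2\le a_t\sigma^2$.
- Young's convolution inequality gives $\sum_t(A'_t)^2\le a^{-2}\sum_t\|y_t\|^2$.
- Jensen's inequality gives $\mathbb E(A''_t)^2\le\sigma^2\sum_sw_{t,s}(t-s)=\sigma^2\sum_{r<t}W_{t,r}\le\sigma^2/a$.

The claim follows from $L\eta\le a/6$. ∎

**Theorem B.5.** *Let $\bar G:=\frac1T\sum_t\mathbb E\|\nabla_t\|^2$ and $\bar Q:=\frac1T\sum_t\mathbb EQ_t$. Then*
$$\frac{\bar G^2}{\bar G+\sigma^2}+\nu\bar G\ \le\ \bar Q+\nu\bar G\ \le\ \frac{2K\Delta}{\eta T}+4K\sigma^2\Big(a+\frac{1+\ln T}T\Big).$$

*Proof.* For the first inequality, we have
$$\bar G=\frac1T\sum_t\mathbb E\langle\nabla_t,g_t\rangle\le\frac1T\sum_t\mathbb E\big[\sqrt{Q_t}\,\|g_t\|\big]\le\sqrt{\bar Q(\bar G+\sigma^2)},$$
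where the first step follows from unbiasedness, the second from dropping negative products and Cauchy–Schwarz, and the last from Cauchy–Schwarz and Definition 3.1.

For the second inequality, apply Lemmas B.2 and B.3 with $z=\nabla_{t,i}$ and $r=(D_t)_{ii}\chi_{t,i}$. Summing over $i$ gives
$$2\langle\nabla_t,D_tv_t\rangle\ge Q_t/K+\|D_tv_t\|^2-\|e_t\|^2.$$
We also have $2\langle\nabla_t,\nu D_t\nabla_t\rangle\ge\nu\|\nabla_t\|^2/K+\|\nu D_t\nabla_t\|^2$. Adding the two,
$$\langle\nabla_t,y_t\rangle\ge\frac{Q_t+\nu\|\nabla_t\|^2}{2K}+\frac14\|y_t\|^2-\frac12\|e_t\|^2.\tag{2}$$
By Fact A.1 and $\mathbb E\langle\nabla_t,\zeta_t\rangle=0$,
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\eta\,\mathbb E\langle\nabla_t,y_t\rangle+L\eta^2(\mathbb E\|y_t\|^2+\sigma^2).\tag{3}$$
Therefore
$$\begin{aligned}\frac{T(\bar Q+\nu\bar G)}{2K}&\le\frac\Delta\eta-\frac1{12}\sum_t\mathbb E\|y_t\|^2+\frac12\sum_t\mathbb E\|e_t\|^2+\frac{aT\sigma^2}6\\&\le\frac\Delta\eta+2\sigma^2\sum_ta_t,\end{aligned}$$
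where the first step follows from (2), (3) and $L\eta\le a/6$, and the second from Lemma B.4 and $a\le a_t$. Finally, $\sum_ta_t\le aT+1+\ln T$. ∎

**Corollary B.6 (Formal version of Theorem 4.5).** *Let $\epsilon\le\sigma$, and let $\rho$ be as in (1).*

- **Part 1.** *Take $a=\rho/(24K)$ and $\eta=a/(6L)$. For a universal constant $C$, we have $\bar G\le\epsilon^2$ once*
$$T\ge C\Big(\frac{K^2L\Delta}{\sigma^2\rho^2}+\frac K\rho\log\frac{4K}\rho\Big).$$
- **Part 2.** *Suppose $\Pr[\nabla_{t,i}g_{t,i}>0\mid\text{past}]\ge\pi>0$ whenever $\nabla_{t,i}\neq0$. Then Part 1 holds with $\pi\epsilon^2/\sigma^2$ in place of $\rho$. Median-zero noise gives $\pi=1/2$.*
- **Part 3.** *For fixed $\beta$ and $\eta\le a/(6L)$, we have $\limsup_{T}\bar G\le\sigma^2(4Ka+2\sqrt{Ka})$.*

*Proof.* In Parts 1 and 2, the right side of Theorem B.5 is at most $\sigma^2\rho/2$. If $\bar G>\epsilon^2$, then the left side exceeds $\sigma^2\rho/2$ in Part 1, and $\bar Q\ge\pi\bar G$ exceeds it in Part 2. Part 3 follows from $\bar G\le\bar Q+\sigma\sqrt{\bar Q}$. ∎

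## C The Lower Bound

### C.1 Definitions

**Definition C.1 (Block).** A *block* has a scale $\delta>0$, a probability $p$, typical values $b_t\in[-\delta,0]$ and means $\mu_t\in[-\delta,\delta]$. For independent Bernoulli($p$) variables $B_t$, set
$$Z_t:=b_t+(\mu_t-b_t)\frac{B_t}p,\qquad U_t:=\nu Z_t+\sum_{s\le t}w_{t,s}Z_s.$$
The mean rightward and leftward speeds after masking are
$$R_t:=\mathbb E\big[(U_t)_-\mathbf 1[Z_t<0]\big],\qquad\Lambda_t:=\mathbb E\big[(U_t)_+\mathbf 1[Z_t>0]\big].$$
We write $V_t:=R_t/K-\Lambda_t$ and $\theta_t:=\nu+a_t+p$.

A block is *idle* at time $t$ if $(b_t,\mu_t)=(0,-\delta)$. It is a *bias block* if $(b_t,\mu_t)=(-\delta,\delta/2)$ at all times.

Note that $\mathbb EZ_t=\mu_t$, $\mathbb E|Z_t|\le3\delta$ and $\mathrm{Var}\,Z_t\le4\delta^2/p$.

### C.2 Expectation and Interpolation Lemmas

**Lemma C.2.** *Every block satisfies the following.*

- **Part 1.** *$R_t\le6\delta$ and $\Lambda_t\le3\delta\theta_t$. If the block is idle at time $t$, then $\Lambda_t=0$ and $R_t\le3\delta\theta_t$.*
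- **Part 2.** *For a bias block with $a_t\ge50p$ and $\theta_t\le\frac1{2K}$, we have $V_t\ge\frac\delta{10K}$.*
- **Part 3.** *If $b_t=-\delta$, $\sum_sw_{t,s}\mu_s\le-\delta/4$ and $\theta_t\le\frac1{140K}$, then $V_t\ge\frac\delta{5K}$.*

*Proof.* **Part 1.** We have $R_t\le\mathbb E|U_t|\le6\delta$. By independence,
$$\mathbb E[|U_t|B_t]\le(\nu+a_t)\mathbb E|Z_t|+p\sum_{s<t}w_{t,s}\mathbb E|Z_s|\le3\delta\theta_t.\tag{4}$$
The event $Z_t>0$ requires $B_t=1$. In an idle block $Z_t\le0$, and $Z_t<0$ requires $B_t=1$.

**Part 2.** Since $Z_s\le\frac{3\delta}{2p}B_s$, the computation in (4) gives $\Lambda_t\le\frac32\delta\theta_t\le\frac{0.75\delta}K$.

Let $k:=\lceil4/a_t\rceil$, and let $\mathcal A$ be the event that $B_s=0$ for all $s\in(t-k,t]$. Then $\Pr[\mathcal A]\ge1-5p/a_t\ge0.9$. We have
$$R_t\ge\mathbb E[-U_t\mathbf 1_{\mathcal A}]\ge0.9\,\delta\Big(1-\frac32e^{-4}\Big)\ge0.87\delta,$$
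where the first step follows from $Z_t<0$ on $\mathcal A$, and the second from $W_{t,t-k}\le e^{-4}$ (Fact A.2). Hence $V_t\ge0.12\delta/K$.

**Part 3.** By (4),
$$R_t\ge\mathbb E[-U_t(1-B_t)]\ge\delta/4-\nu\delta-3\delta\theta_t.$$
With Part 1, this gives $V_t\ge\frac\delta{4K}-7\delta\theta_t\ge\frac\delta{5K}$. ∎

**Lemma C.3.** *Let $y_1\le\dots\le y_{T+1}$ and $\mu_t\in[-\delta,H]$ satisfy $|\mu_{t+1}-\mu_t|\le\ell(y_{t+1}-y_t)$. Define $h$ by $h(0)=0$ and*
$$h'(y):=\min\Big\{H,\ \min_t(\mu_t+\ell|y-y_t|)\Big\}.$$
*Then $h$ is $\ell$-smooth, $-\delta\le h'\le H$, and $h'(y_t)=\mu_t$.*

*Suppose also that every $y_t\in[y_r,y_{r'}]$ with $\mu_t<H$ is within distance $E$ of an endpoint of this interval. Then, for $r\le t\le r'$,*
$$h(y_t)-h(y_r)\ge H(y_t-y_r)-2(H+\delta)\Big(E+\frac{H+\delta}\ell\Big).$$

*Proof.* Monotonicity gives $|\mu_t-\mu_s|\le\ell|y_t-y_s|$ for all $s,t$, which proves the first claims. On $[y_r,y_{r'}]$ we have $h'=H$, except within distance $E+(H+\delta)/\ell$ of the endpoints. Integrating gives the last claim. ∎

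### C.3 Main Results

**Theorem C.4 (Formal version of Theorem 4.6).** *For each $K\ge1$ there are $c,C>0$ with the following property. Suppose that*
$$\nu+\epsilon^2/\sigma^2\le c,\qquad L\Delta\ge C\epsilon^2,\qquad1-\beta\le\frac1{3K}.$$
*Fix a $K$-regular scaling, a schedule $\eta_t>0$ and a horizon $T$. Assume that either*
$$T\le\frac{cL\Delta}{\sigma^2\rho^2}\qquad\text{or}\qquad1-\beta\ge C\rho.$$
*Then there is an $L$-smooth finite sum $f$, with $\sigma$-bounded gradients and $f(x_1)-\inf f\le\Delta$, such that $\|\nabla f(x_t)\|\ge2\epsilon$ for all $t\in[T]$ and every sequence of sampled indices.*

*Proof.* We take $x_1=0$ and $\ell:=L/2$. Implicit constants depend only on $K$. We first prescribe the stochastic gradients, and then fit a function to the resulting trajectory.

**Step 1: parameters.** Choose rational numbers $p_1,p_2$ and a scale $\delta_2$ with
$$p_1\in[1600,3200]\cdot\frac{\epsilon^2}{\sigma^2},\qquad\delta_2^2:=1275K\epsilon^2(\nu+51p_1),\qquad p_2\in[100,200]\cdot\frac{\delta_2^2}{\sigma^2}.$$
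Then $\delta_2^2=\Theta(\sigma^2\rho)$ and $p_2=\Theta(\rho)$. For small $c$, we have
$$\delta_2\le\epsilon/4,\qquad p_2\le p_1,\qquad\nu+51p_1\le\frac1{140K}.\tag{5}$$
Let $t_0:=\lceil12K\rceil$. For $t\le t_0$, Fact A.2 and (5) give $a_t\ge50p_1$. Choose $\delta_6\in(0,\epsilon]$ with $2\delta_6^2\sum_{t\le T}\eta_t\le\epsilon^2/L$. We use six blocks.

| Block | $\delta$ | $p$ | $(b_t,\mu_t)$ |
|---|---|---|---|
| 1 | $4\epsilon$ | $p_1$ | bias block |
| 2 | $\delta_2$ | $p_2$ | bias block |
| 3, 4 | $\delta_2$ | $p_2$ | idle unless *active* (defined below) |
| 5 | $\epsilon/2$ | $p_1$ | $(-\delta,-\delta)$ for $t\le t_0$, then idle |
| 6 | $\delta_6$ | $p_1$ | $(-\delta,-\delta)$ |

The times with $a_t<50p_2$ form a final segment of $[T]$, possibly empty. Cut it into *windows* of length $n:=\lfloor1/(400p_2)\rfloor$, the last one possibly shorter. There are at most $800p_2T+1$ windows. If $1-\beta\ge C\rho$ with $C$ large, there are none.

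In each window $[r,r')$, exactly one of blocks 3 and 4 is active. We choose one whose earlier active times have total weight at most $1/2$ under $w_{r-1,\cdot}$. Such a block exists because the two are never active together. In the active block, set $b_t:=-\delta_2$ and
$$\mu_t:=\min\Big\{\frac{\delta_2}5,\ -\delta_2+\frac{\ell\delta_2}{5K}\min\Big(\sum_{r\le s<t}\eta_s,\ \sum_{t\le s<r'}\eta_s\Big)\Big\}.\tag{6}$$
This formula equals the idle mean $-\delta_2$ at both $t=r$ and $t=r'$. For blocks 3–5, we also set $\mu_{T+1}:=-\delta$.

At any time $t$ in the window, the active times of this block have weight at most $\frac12+na_t\le\frac58$. Hence
$$\sum_sw_{t,s}\mu_s\le-\frac38\delta_2+\frac58\cdot\frac{\delta_2}5=-\frac{\delta_2}4.$$
By Part 3 of Lemma C.2, the active block has $V_t\ge\delta_2/(5K)$.

**Step 2: a deterministic trajectory.** Choose an integer $M$ for which $Mp_1$ and $Mp_2$ are integers. For $k\in\mathbb Z_M=\{0,\dots,M-1\}$, let $z^j_t(k)$ be the value of $Z_t$ in block $j$ when $B_t=\mathbf 1[k<Mp]$.

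Give each block $j\le5$ a set of coordinates consisting of $N$ copies of $\mathbb Z_M^T$. Give block 6 a set of $5N$ copies. Let $d_j$ be the number of coordinates of block $j$, and let $\mathbf e^j$ be its indicator vector divided by $\sqrt{d_j}$.

For $\xi\in\mathbb Z_M$, let $G_t(\xi)$ have entry $z_t^j(\omega_t+\xi)/\sqrt{d_j}$ at each copy of $\omega\in\mathbb Z_M^T$ in block $j$. Its mean over $\xi$ is $\Gamma_t:=\sum_j\mu^j_t\mathbf e^j$. For every $\xi$,
$$\|G_t(\xi)-\Gamma_t\|^2=\sum_j\mathrm{Var}\,Z_t^j\le\sigma^2/5.\tag{7}$$

Feed $g_t=G_t(\xi_t)$ to the method. For large $N$ we have $\|g_t\|_\infty\le\tau$. Block 6 always passes the mask and holds half of the coordinates. So the diagonal entries of $D_t$ lie in $[1/K,1]$.

The permutation $\omega\mapsto\omega+(\xi_1,\dots,\xi_T)$ maps this run to the run with all $\xi_t=0$. Since the scaling commutes with permutations, the positions $y^j_t:=\langle\mathbf e^j,x_t\rangle$ do not depend on the samples. Under a uniform $\omega$, the values $z^j_t(\omega_t)$ have the joint law of $(Z_t^j)_t$. Therefore
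$$\eta_tV^j_t\le y^j_{t+1}-y^j_t\le\eta_tR^j_t.\tag{8}$$

**Step 3: the function.** For $j\in\{1,2,6\}$ the mean $\mu^j$ is constant, and we set $h_j(y):=\mu^jy$.

For $j\in\{3,4,5\}$, the positions are nondecreasing by (8). The mean changes only across active steps. There, (6) and (8) give
$$|\mu_{t+1}-\mu_t|\le\frac{\ell\delta_2\eta_t}{5K}\le\ell(y_{t+1}-y_t).$$
So we may define $h_j$ by Lemma C.3, using $H=\delta_2/5$ for $j=3,4$ and $H=204K\epsilon$ for $j=5$.

Set $F(x):=\sum_jh_j(\langle\mathbf e^j,x\rangle)$. Then $F$ is $\ell$-smooth, $\sup\|\nabla F\|=O(\epsilon)$, $F(x_1)=0$ and $\nabla F(x_t)=\Gamma_t$.

**Step 4: the value barely decreases.** We say that block $j$ *gains* $h_j(y^j_{t+1})-h_j(y^j_t)$ in step $t$. Block 6 loses at most $\epsilon^2/L$ in total. By (8) and Part 1 of Lemma C.2, a bias block or an idle block loses at most $3\delta^2\theta_t\eta_t$. The squared scales of blocks 1–5 sum to less than $17\epsilon^2$. So any collection of bias and idle blocks loses at most
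$$51\epsilon^2(\nu+a_t+p_1)\eta_t.\tag{9}$$

*Case 1: $t\le t_0$.* By (9), blocks 1–4 lose at most $102\epsilon^2\eta_t$. Block 5 advances by at least $\eta_t\epsilon/(2K)$. Lemma C.3, applied to this single step with $E=0$, shows that it gains at least $102\epsilon^2\eta_t-O(\epsilon^2/L)$.

*Case 2: $t>t_0$ and $a_t\ge50p_1$.* Fact A.2 and (5) give $\theta_t\le\frac1{3K}+\frac1{12K}+\frac1{12K}=\frac1{2K}$. By Part 2 of Lemma C.2, block 1 gains at least $0.8\epsilon^2\eta_t/K$. Blocks 2–5 lose at most $3\cdot\frac7{16}\epsilon^2\cdot\frac{\eta_t}{2K}<0.7\epsilon^2\eta_t/K$.

*Case 3: $50p_2\le a_t<50p_1$.* By Part 2 of Lemma C.2, block 2 gains at least $\delta_2^2\eta_t/(20K)$. By (9) and the choice of $\delta_2$, blocks 1, 3, 4 and 5 lose at most $\delta_2^2\eta_t/(25K)$.

*Case 4: $t$ lies in a window $[r,r')$.* The bias and idle blocks again lose at most $\delta_2^2\eta_t/(25K)$.

In the active block, $\mu_t<\delta_2/5$ forces one of the two sums in (6) to be below $6K/\ell$. Since $R_t\le6\delta_2$, Lemma C.3 applies with $E=36K\delta_2/\ell$. Over any initial part $[r,t)$ of the window, this block therefore gains at least
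$$\frac{\delta_2^2}{25K}\sum_{r\le s<t}\eta_s-\frac{90K\delta_2^2}\ell.$$

Combining the four cases, for every $t\in[T]$,
$$F(x_t)\ge-O(\epsilon^2/L)-O(\sigma^2\rho/L)\cdot\#\{\text{windows}\}\ge-\Delta/2,$$
where the last step follows from the count of windows in Step 1 and the choice of $c$ and $C$.

**Step 5: the finite sum.** Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(y):=\min\{1,(3/2+y/\Delta)_+\}$. Then $\Phi(y)=y$ for $y\ge-\Delta/2$, and $\inf\Phi=-\Delta$.

Set $f:=\Phi\circ F$. It has initial gap at most $\Delta$ and smoothness at most $\ell+\sup\|\nabla F\|^2/\Delta\le L$. For small $c$, it satisfies $\|\nabla f\|\le\sigma/2$. By Step 4, $\nabla f(x_t)=\Gamma_t$, and block 1 gives $\|\Gamma_t\|\ge2\epsilon$.

Let $X_t$ be the finite set of possible values of $x_t$ in Step 2. These sets are disjoint, because $y^6_t$ is strictly increasing. Choose $r_0>0$ below half the smallest distance between points of $\bigcup_tX_t$.

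The map $\Psi(z):=(1-\|z\|/r_0)_+^2\,z$ is $C^1$. Its Jacobian has norm at most one and equals $I$ at the origin. Define
$$f_\xi(x):=f(x)+\sum_{t\in[T]}\sum_{x'\in X_t}\langle G_t(\xi)-\Gamma_t,\ \Psi(x-x')\rangle.$$
These $M$ functions average to $f$, and (7) gives $\|\nabla f_\xi\|\le\sigma$. Moreover $\nabla f_\xi=G_t(\xi)$ on $X_t$. By induction on $t$, every run on this finite sum is one of the runs of Step 2. ∎

**Proposition C.5.** *Let $D_t=I$, $\nu=0$ and $\eta_t=\eta$. Assume the conditions of Theorem C.4 with $K=1$ and $1-\beta\ge C\rho$. There is a convex $L$-smooth $f$ on $\mathbb R^2$, with gap at most $\Delta$ and i.i.d. additive noise of variance at most $\sigma^2$, such that the following holds. With probability tending to one as $\eta\to0$, we have $\|\nabla_t\|\ge2\epsilon$ for all $t$, and $f(x_t)\to\infty$.*

*Proof.* Use one coordinate for each of blocks 1 and 2. Take $F(y,y'):=2\epsilon y+\delta_2y'/2$, $f:=\Phi\circ F$, and noise $(Z_t^1-\mu^1,Z^2_t-\mu^2)$.

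When the method runs on $F$, we have $F(x_{t+1})=\eta\sum_{s\le t}Y_s$, where the $Y_s$ do not depend on $\eta$. The estimates of Cases 2 and 3 give $\inf_{t>t_0}\mathbb EY_t>0$.

Extend the noise to all integer times, and replace $m_t$ by $a\sum_{s=-\infty}^t\beta^{t-s}g_s$. This changes $Y_t$ by $O(\beta^t)$, because the mask is 1-Lipschitz in its first argument. The new sequence is stationary and ergodic with positive mean. Hence $\sum_{s\le t}Y_s\to\infty$ almost surely, and these partial sums have a finite infimum.

As $\eta\to0$, the probability that $F(x_t)\ge-\Delta/2$ for all $t$ therefore tends to one. On that event, the runs on $F$ and $f$ coincide. ∎

## D Cautious Nesterov

### D.1 Definition

With $g_t=\nabla f(x_t)$ and $M_0=0$, the method is
$$M_t=\beta M_{t-1}+g_t,\qquad x_{t+1}=x_t-\frac\alpha L\,\mathrm{mask}(g_t+\beta M_t,\ g_t).$$
Without the mask, this is Nesterov's method. For $\mu$-strongly convex $f$, it converges at the accelerated rate with $\alpha=1$ and $\beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}$ [Nes04]. These parameters satisfy the conditions below once $L/\mu$ is large.

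### D.2 Main Result

**Theorem D.1 (Formal version of Theorem 5.1).** *For each $\alpha\in(0,1]$ there are $\lambda>1$ and $c>0$ with the following property. Suppose $1-\beta\le c$ and $0<\mu/L\le c(1-\beta)$. Then there is $c'>0$ such that, for every $T\ge2$, some $L$-smooth $\mu$-strongly convex function on $\mathbb R^{T+1}$ and some $x_1\ne x^*$ give*
$$\|x_T-x^*\|\ge c'\lambda^T\|x_1-x^*\|.$$

*Proof.* We rescale so that $L=1$.

**Step 1: a scalar profile.** Let
$$\gamma:=\alpha/8,\qquad N:=\lceil6+80/\alpha^2\rceil,\qquad J:=\{2,4,\dots,2^N\},\qquad n:=2^N+1.$$
Define $\phi:\mathbb Z\to\mathbb R$ by $\phi(0)=1$, by $\phi(r)=\gamma$ and $\phi(r+1)=-\gamma$ for $r\in J$, and by $\phi=0$ elsewhere. Feed the gradients $\phi$ to the scalar method, starting from rest at $0$. Let $\psi_\beta(r)$ be its position before step $r$.

For $\beta=1$, the method moves left by $2\alpha$ at $r=0$, and by $\alpha(1+2\gamma)$ at each $r\in J$. At $r\in J+1$ the direction is $1-\gamma>0$ and the gradient is negative, so the step is rejected. At all other times the gradient is zero and the method stays in place.

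The same pattern holds for $\beta$ near $1$. Hence $\psi_\beta\le0$, and $\psi_\beta\to\psi_1$ uniformly as $\beta\to1$.

Let $s(r):=\psi_1(r)-\psi_1(r+1)$. For $k\ne0$, we have
$$\begin{aligned}\sum_r\phi(r)\big(\psi_1(r)-\psi_1(r+k)\big)&=-\psi_1(k)+\gamma\sum_{r\in J}\big(s(r)-s(r+k)\big)\\&\ge\gamma\alpha(N-3)\\&\ge2\sum_r\phi(r)^2+3.\end{aligned}$$
The second step holds because at most one $r\in J$ has $r+k\in J$, and at most one has $r+k=0$. The last step follows from $\sum_r\phi(r)^2=1+2N\gamma^2$ and the choice of $N$.

Since $\phi$ has finite support, we can fix $\lambda>1$ such that, for all $\beta$ near $1$ and all $k\neq0$,
$$\sum_r\lambda^{-2r}\phi(r)\big(\psi_\beta(r)-\psi_\beta(r+k)\big)\ge2\sum_r\lambda^{-2r}\phi(r)^2+2.\tag{10}$$

**Step 2: growing copies.** For $j\in[T]$ and $0\le t\le T$, set
$$z_{t,j}:=\lambda^j\psi_\beta(t-j),\qquad g_{t,j}:=\lambda^j\phi(t-j).$$
The method acts coordinatewise and is positively homogeneous, so the gradients $g_1,g_2,\dots$ produce the points $z_1,z_2,\dots$. The index $t=0$, where $z_0=g_0=0$, will represent the minimizer.

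Let $\ell:=1-\mu$, $\tilde g_t:=g_t-\mu z_t$ and $\tilde f_t:=\|\tilde g_t\|^2/\ell$. For the triples $(z_t,\tilde g_t,\tilde f_t)$, the quantity in Fact A.3 satisfies
$$\begin{aligned}S(t,t')&\ge\langle\tilde g_t,z_t-z_{t'}\rangle-2\tilde f_t\\&\ge\langle g_t,z_t-z_{t'}\rangle-2\|g_t\|^2-O_\alpha(\mu)\lambda^{2t},\end{aligned}$$
where the first step follows from $\frac1{2\ell}\|\tilde g_t-\tilde g_{t'}\|^2\le\tilde f_t+\tilde f_{t'}$, and the second from $\langle z_t,z_{t'}\rangle\ge0$ and $\|z_t\|,\|g_t\|=O_\alpha(\lambda^t)$.

Let $t'\neq t$. There are three cases.

- If $t>n$, then (10) gives $S(t,t')\ge0$ for small $c$.
- If $t=0$, then the first step gives $S(0,t')\ge0$.
- If $1\le t\le n$, then $g_t$ is supported on $[n]$. So $S(t,t')\ge-A$, where $A$ depends only on $\alpha$.

**Step 3: the first $n$ steps.** Add one coordinate $y$. Put $y_0:=0$, and let $y_1,y_2,\dots$ be the run of the method on $\mu y^2$ from $y_1>0$.

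Every nonzero step points toward $0$. By induction, each step has length at most $\frac{2\mu}{1-\beta}y_1\le2cy_1$, and $|y_{t+1}|\le\max\{|y_t|,2cy_1\}$.

Take $c\le1/(4n)$. Then $y_t\ge y_1/2$ for $1\le t\le n+1$, and each of the first $n$ steps has length at least $\alpha\mu y_1$. Afterwards, $|y_t|\le y_{n+1}$. Therefore
$$|y_t-y_{t'}|\ge\alpha\mu y_1\qquad\text{for }1\le t\le n,\ t'\ne t.$$

Append $y_t$ to the point and $\mu y_t$ to $\tilde g_t$, and add $\mu y_t^2/2$ to $\tilde f_t$. This increases $S(t,t')$ by
$$\frac\mu2\Big(1-\frac\mu\ell\Big)(y_t-y_{t'})^2\ge\frac\mu4(y_t-y_{t'})^2.$$
A sufficiently large $y_1$, independent of $T$, thus makes every $S(t,t')$ nonnegative.

Fact A.3 now gives an $\ell$-smooth convex interpolant $\tilde f$. The function $f:=\tilde f+\frac\mu2\|\cdot\|^2$ is $1$-smooth and $\mu$-strongly convex. It has the planned gradients, and its minimizer is $0$. Its iterates are $x_t=(z_t,y_t)$. Finally, $\|x_1\|=y_1$ and $\|x_T\|\ge|z_{T,T-1}|\ge\alpha\lambda^{T-1}$. ∎
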